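\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}

\title{Autonomous run of the Kuramoto reservoir:\\ approximation of arbitrary flows in slow time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reservoir computer runs autonomously when a linear readout is returned to its input. This paper asks which dynamical systems a fixed Kuramoto reservoir can imitate in this way. The input acts without delay through a sinusoidal phase response, and the readouts are finite linear combinations of the order parameters. We prove that every smooth flow on a closed manifold can be imitated in the following sense. The closed loop has a locally attracting invariant manifold on which, in slow time, the vector field is $C^1$-close to the product of the target and a circle rotation, and a second readout approximates a prescribed observable. This holds at every coupling strength for uniform frequencies, for Gaussian frequencies within the Ott--Antonsen class, and for any sufficiently large finite set of distinct frequencies. At zero coupling it is a theorem on the Winfree model. The feedback lies arbitrarily close to a nilpotent bifurcation, and the main step is to establish the same property for the scalar equations $P(d/dt)x=x^2$. The result extends to every stable finite-dimensional reservoir with affine readouts that satisfies a rank condition.
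\end{abstract}

\section{Introduction}

Reservoir computing processes a time series with a fixed dynamical system, the reservoir, and adjusts only a linear readout of its state. When the readout replaces the input, the system runs by itself. This autonomous run is widely used to imitate chaotic systems \cite{JH,SA}. The general theorems known to us, however, adapt more than a linear readout to the target. Maass, Joshi and Sontag \cite{MJS} use a nonlinear feedback law, and Hart, Hook and Dawes \cite{HHD} enlarge the network. Universality theorems for filters such as \cite{GO,AOR} also choose the network. A physical reservoir is given rather than designed, and one would like to know what a single linear feedback can make it do.

Chiba, Taniguchi and Sumi \cite{CTS} proposed the infinite-dimensional Kuramoto model as a reservoir, with linear combinations of its order parameters as readouts. They also proposed the principle of \textit{the edge of bifurcation}, according to which computational ability appears near a bifurcation. Their input rotates the whole population rigidly, and their theorem on the autonomous run concerns periodic signals. With a phase-dependent forcing, Kuramoto networks have been observed numerically to imitate chaotic attractors \cite{JNN}; see \cite{dJ} for mean-field readouts. On the other hand, for a Lorentzian frequency distribution the Ott--Antonsen reduction turns a sinusoidally forced population into a planar system, whatever the readout may be \cite{OA,PM}.

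In this paper, we show that for Gaussian and uniform distributions, the two cases considered in \cite{CTS}, there is no such bound on the dynamics. The results are the following.

\begin{itemize}
\item {\bf (Approximation ability of the autonomous run)}
Let the input act through the phase response $-\sin\theta$. By the choice of the feedback readout alone, the Kuramoto reservoir approximates any smooth flow on a closed manifold, in slow time and together with one additional rotating phase (Theorem \ref{thm:main}). The approximating flow lives on a locally attracting invariant manifold. The theorem covers compactly supported distributions with sufficiently many points, and Gaussian distributions within the Ott--Antonsen class. It includes the Winfree model \cite{Win,AS}, where only the pulse shape is chosen.

\item {\bf (One square suffices)}
The equations $P(d/dt)x=x^2$, where $P$ is a real polynomial, have the same approximation property (Theorem \ref{thm:scalar}).

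\item {\bf (Edge of bifurcation)}
A linear feedback can bring a reservoir to a nilpotent bifurcation of high order, near which these scalar equations appear. In finite dimension, stability and one rank condition are sufficient, whatever the nonlinearity of the reservoir (Theorem \ref{thm:general}).
\end{itemize}

These are existence theorems. We give no bound on the weights or on the slowing of time, and we do not show that regression finds the readouts. The bifurcation we use belongs to the closed loop, and we do not claim that the Kuramoto transition point is optimal.

Several earlier ideas enter the proofs. The realization of vector fields on invariant manifolds follows Pol\'a\v cik \cite{Pol}, and its slow--fast version for quadratic systems follows Kozlov and Vakulenko \cite{KV}. Up to a translation of $x$, the equations $P(d/dt)x=x^2$ belong to the known rescaling limit of generic nilpotent singularities \cite{BIR}. Shilnikov chaos was found near such singularities in dimension three \cite{IR}, and this was used in \cite{NPQT} to create chaos by linear coupling. The use of many frequencies in one common signal to imitate a network is due to Hoppensteadt and Izhikevich \cite{HI}, and damped auxiliary modes are used to produce nonreciprocal couplings in \cite{MC}. In our problem there is no external modulation and only one scalar nonlinearity, so the system must generate and stabilize all of these frequencies itself.

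\section{Kuramoto model}\label{sec:2}

We consider the Kuramoto model \cite{Kur} with coupling strength $K\ge0$ and a real input $u(t)$,
\begin{equation}\label{KM}
\frac{d\theta_i}{dt}=\omega_i+\frac KN\sum_{j=1}^N\sin(\theta_j-\theta_i)-u(t)\sin\theta_i,\qquad i=1,\dots,N.
\end{equation}
Its continuous limit, for a probability distribution $g$ of frequencies, is
\begin{equation}\label{CKM}
\begin{cases}
\partial_t\rho+\partial_\theta(\rho v)=0,\qquad v=\omega+\im(He^{-i\theta}),\qquad H=u+Kr_1,\\[1mm]
\displaystyle r_k(t)=\int_\R\int_0^{2\pi}e^{ik\theta}\rho(\theta,\omega,t)\,d\theta\,dg(\omega).
\end{cases}
\end{equation}
Along a characteristic, $z=e^{i\theta}$ satisfies
\begin{equation}\label{Ric}
\dot z=i\omega z+\tfrac12(H-\bar Hz^2).
\end{equation}
We work in two settings.

\medskip\noindent{\bf (I) Compact support.}
Here $\Gamma=\operatorname{supp}g$ is compact. A state is a phase function $\theta(\omega,a)$ in $L^\infty(dg\,da)$, where $a\in[0,1]$ labels the oscillators of equal frequency, and $\rho(\cdot,\omega)$ is the law of $\theta(\omega,\cdot)$. Integration over the label is understood in the formulas below. The system \eqref{KM} with distinct frequencies is included by taking the empirical measure for $g$ and omitting the label.

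\medskip\noindent{\bf (II) Gaussian distribution.}
Here $g$ is Gaussian, with any mean $\Omega$ and any variance $\sigma_g^2>0$. We work in the Ott--Antonsen class \cite{OA}. It consists of the states with $\int e^{ik\theta}\rho\,d\theta=z(\omega)^k$ for $k\ge0$, where $z$ is holomorphic in the upper half-plane and $|z|\le1$. On this class \eqref{CKM} is equivalent to \eqref{Ric}. Cauchy's theorem gives
\[
r_k=\int_\Gamma z^k\,dg,\qquad \Gamma=\{s+i(1+|s|/2):s\in\R\},
\]
where $dg=g(\omega)d\omega$ is now a finite complex measure on $\Gamma$. We regard \eqref{Ric} as an equation in the real Banach space $\X=C_0(\Gamma;\C)$. Multiplication by $i\omega$ generates an analytic semigroup on $\X_0=\{z:|\omega|^{-1/2}z\in\X\}$, and $\X$ is its fractional power space of order $1/2$. The other terms of \eqref{Ric} are smooth maps from $\X$ to $\X_0$. Thus \eqref{Ric} is semilinear parabolic in the sense of \cite{Hen}.

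A solution on $\Gamma$ that exists for all $t\le0$ and satisfies $\sup|z|<1$ belongs to the Ott--Antonsen class. To see this, keep its field $H(t)$ and solve \eqref{Ric} for all $\im\omega>0$ from $z=0$ at time $-T$. These solutions are holomorphic in $\omega$ and take values in the unit disc. The flow contracts the hyperbolic metric at rate at least $\im\omega$, so they converge on $\Gamma$ to the given solution as $T\to\infty$. Montel's theorem gives the required extension. This applies to every point of the invariant manifolds constructed below.

\medskip
For a constant field $H\ne0$, with $|H|>\max_\Gamma|\omega|$ in case (I), equation \eqref{Ric} has the steady state
\[
\beta=\frac{\lambda+i\omega}{\bar H}=\frac{H}{\lambda-i\omega},\qquad \lambda=\sqrt{|H|^2-\omega^2},\quad \re\lambda>0.
\]
It satisfies
\begin{equation}\label{param}
\lambda=\tfrac12(\bar H\beta+H/\beta),\qquad i\omega=\tfrac12(\bar H\beta-H/\beta),\qquad \frac{d\beta}{d\omega}=\frac{i\beta}{\lambda}.
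\end{equation}
In case (I), $\beta$ maps the convex hull of $\Gamma$ injectively into an open half of the unit circle. In case (II), it maps the upper half-plane conformally onto the half-disc $\{|\beta|<1,\ \re(\bar H\beta)>0\}$. There $\re\lambda>\im\omega$, and $\beta=O(1/\omega)$ at infinity.

If $H=u_0+K\int\beta\,dg$, then $\beta$ is a steady state for the constant input $u_0$. The linearized equation is
\begin{equation}\label{lin}
\dot\zeta=-\lambda\zeta+\tfrac12(h-\beta^2\bar h),\qquad h=\tilde u+K\int\zeta\,dg,
\end{equation}
where $\zeta$, $h$ and $\tilde u$ are the variations of $z$, $H$ and $u$. We write it as $\dot\zeta=\A\zeta+\B\tilde u$. We call $u_0$ \textit{admissible} if such a steady state exists and the spectrum of $\A$ lies in $\re s<0$.

\begin{lem}\label{lem:adm}
In cases {\rm(I)} and {\rm(II)}, every sufficiently large $u_0$ is admissible. Every $u_0>0$ is admissible if $g$ is Gaussian and $K=0$, or if $g$ is uniform on $[-\omega_0,\omega_0]$ and $K\ge K_c=4\omega_0/\pi$.
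\end{lem}

\begin{proof}
For large $u_0$ the map $H\mapsto u_0+K\int\beta\,dg$ sends the disc $|H-u_0|\le K$ continuously into itself, and so has a fixed point. For $\re s\ge0$, the operator $s-\A$ is a rank two perturbation of an invertible multiplication operator. Eliminating $\zeta$ leaves a $2\times2$ system $I-T(s)$ for $(h,\bar h)$, with
\[
\|T(s)\|\le K\int\frac{|dg|}{\re\lambda}
\]
in the maximum norm. This bound vanishes for $K=0$, and tends to zero as $u_0\to\infty$ by dominated convergence.

In the uniform case put $R(H)=\int\sqrt{1-\omega^2/H^2}\,dg$ for $H\ge\omega_0$. This function is bounded and concave, and $u_0+KR(\omega_0)>\omega_0$. Hence $H=u_0+KR(H)$ has a root $H>\omega_0$ with $KR'(H)<1$. Write $\beta=e^{i\theta}$. By symmetry, $T(s)$ is diagonal in $(\re h,\im h)$, with entries
\[
K\int\frac{\sin^2\theta\,dg}{s+H\cos\theta},\qquad K\int\frac{\cos^2\theta\,dg}{s+H\cos\theta}.
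\]
Their moduli are at most $KR'(H)<1$ and $KR(H)/H<1$, respectively.
\end{proof}

\section{Reservoir computing with feedback}\label{sec:3}

We use the readouts of \cite{CTS}. For real trigonometric polynomials $W_{\rm fb}$ and $W_{\rm out}$, the \textit{autonomous run} is the system \eqref{CKM} with
\begin{equation}\label{loop}
u(t)=\iint W_{\rm fb}(\theta)\rho\,d\theta\,dg,\qquad y(t)=\iint W_{\rm out}(\theta)\rho\,d\theta\,dg.
\end{equation}
Both the feedback $u$ and the output $y$ are finite linear combinations of order parameters. For $K=0$ this is the Winfree model with pulse $W_{\rm fb}$.

A \textit{target} is a triple $(M,F,\varphi)$ consisting of a smooth closed manifold, a smooth vector field on it, and a smooth real observable. An equation on a bounded region of $\R^d$, such as the Lorenz system, gives a target after extension to the sphere $S^d$.

\begin{definition}\label{def}
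An autonomous system with output $y$ \textit{$\eta$-reproduces} the target if it has a compact, asymptotically stable, invariant $C^1$ manifold $\mathcal M$ and a $C^1$ diffeomorphism $\Pi=(\xi,\phi):\mathcal M\to M\times S^1$ such that, on $\mathcal M$,
\begin{gather*}
\dot\xi=c\,\bigl(F(\xi)+R_1(\xi,\phi)\bigr),\qquad \dot\phi=c\,\bigl(\nu+R_2(\xi,\phi)\bigr),\\
\|(R_1,R_2)\|_{C^1}<\eta,\qquad |y-\varphi(\xi)|<\eta,
\end{gather*}
with constants $c>0$ and $\nu\in\R$. A finite-dimensional system does so \textit{robustly} if, in addition, $\mathcal M$ is normally attracting (normally hyperbolic without unstable normal directions) and $\Pi$ extends smoothly to a neighborhood of $\mathcal M$.
\end{definition}

Our main result is the following.

\begin{thm}\label{thm:main}
For every target and every $\eta>0$ there is an integer $n$ with the following property. Let $K\ge0$. Suppose that we are in case {\rm(II)}, or in case {\rm(I)} with at least $2n+1$ points in $\Gamma$, and let $u_0$ be admissible.
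\begin{itemize}
\item[\rm(i)] There are real trigonometric polynomials $W_{\rm fb}$ and $W_{\rm out}$ for which the autonomous run $\eta$-reproduces the target.
\item[\rm(ii)] $W_{\rm fb}$ can be taken arbitrarily close to a fixed trigonometric polynomial for which the steady state of the closed loop has the eigenvalue zero with a Jordan block of size $n$. At the same time, $\mathcal M$ is arbitrarily close to the steady state, and $u$ is arbitrarily close to $u_0$ on $\mathcal M$.
\end{itemize}
\end{thm}

\begin{rem}
(a) The theorem applies to \eqref{KM} with any $N\ge2n+1$ distinct frequencies. A single Gaussian or uniform reservoir serves for all targets and all $\eta$.

(b) By Lemma \ref{lem:adm}, the feedback signal $u$ can be arbitrarily small for the Gaussian Winfree model, and for centered uniform frequencies with $K\ge K_c$.

(c) Some condition on $g$ is necessary. For Lorentzian $g$, the order parameters on the Ott--Antonsen class satisfy $r_k=r_1^k$, and $r_1$ obeys a planar autonomous equation.
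\end{rem}

\begin{cor}\label{cor:lyap}
Let $K\ge0$, and let $g$ be uniform as in {\rm(I)} or Gaussian as in {\rm(II)}. For every $k$ there is a trigonometric polynomial $W_{\rm fb}$ for which the autonomous run has an asymptotically stable compact invariant manifold with a uniformly expanding subbundle of dimension $k$.
\end{cor}

The integer $n$ is supplied by the next theorem, which does not involve a reservoir.

\begin{thm}\label{thm:scalar}
For every target and every $\eta>0$ there is a real monic polynomial $P$, of some degree $n$, such that
\begin{equation}\label{scalar}
P(d/dt)\,x=x^2
\end{equation}
robustly $\eta$-reproduces the target, with an output that is affine in $(x,\dot x,\dots,x^{(n-1)})$.
\end{thm}

\begin{thm}\label{thm:general}
Fix a target and $\eta>0$, and let $n$ be as in Theorem \ref{thm:scalar}. Let $\dot z=\mathcal F(z,u)$ be a smooth system on $\R^N$ with a scalar input. Suppose that $\mathcal F(z_*,u_0)=0$ and that all eigenvalues of $\A=\partial_z\mathcal F(z_*,u_0)$ lie in $\re s<0$. Put $\B=\partial_u\mathcal F(z_*,u_0)$, and let $z_*(u)$ be the branch of steady states through $z_*$. If
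\begin{equation}\label{rank}
\A^{-1}\B,\ \dots,\ \A^{-n}\B,\ z_*''(u_0)\quad\text{are linearly independent},
\end{equation}
then there are affine functions $Y_{\rm fb}$ and $Y_{\rm out}$ such that $\dot z=\mathcal F(z,Y_{\rm fb}(z))$, with output $Y_{\rm out}(z)$, $\eta$-reproduces the target.
\end{thm}

For $N>n$, condition \eqref{rank} holds for an open and dense set of 2-jets of $\mathcal F$ at the steady state.

\section{Approximation ability of the scalar equation}\label{sec:4}

We use three standard facts on invariant manifolds.

\begin{itemize}
\item[(N1)] A compact normally attracting invariant manifold of a vector field or a diffeomorphism persists under $C^1$-small perturbations. The new manifold is $C^1$-close to the old one, and it is the maximal invariant set in a fixed neighborhood \cite{Fen1,HPS}. Hence robust $\eta$-reproduction, with the same extension of $\Pi$, survives $C^1$-small changes of the vector field and $C^0$-small changes of the output.

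\item[(N2)] Let $\dot a=\delta f_1(a,b,\delta)$, $\dot b=f_2(a,b,\delta)$ be smooth. Suppose that $f_2(a,b_0(a),0)=0$ and that the eigenvalues of $\partial_bf_2$ there lie in $\re s<0$. Over a compact region, and for small $\delta>0$, there is a locally invariant, exponentially attracting graph that is $O(\delta)$-close to $b_0$ in any fixed $C^r$ norm \cite{Fen2}. By (N1), if the reduced system $\dot a=f_1(a,b_0(a),0)$ robustly $\eta$-reproduces the target, so does the full system for small $\delta$.

\item[(N3)] Consider a smooth ordinary or semilinear parabolic equation depending on parameters. Suppose that, at a steady state, the spectrum consists of a part of finite total multiplicity on the imaginary axis and a part in $\re s\le-c_0<0$. For every $r$ there is a $C^r$ family of locally invariant, exponentially attracting center manifolds. A compact invariant set close to the steady state that is asymptotically stable in the center manifold is asymptotically stable in the whole space \cite[Chapter 6]{Hen}, \cite[Chapter 2]{HaI}.
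\end{itemize}
In our applications of (N2) and (N3), the exponential rates inside the slow or center manifold tend to zero, while the transverse rate does not. Therefore normal attraction inside that manifold implies normal attraction in the whole space.

We shall obtain from \eqref{scalar}, by averaging, the \textit{triad systems}
\begin{equation}\label{triad}
\dot Z_j=\mu_jZ_j+b_j(Z^2)_j,\qquad (Z^2)_j=\sum_{k,l\in S,\ k+l=j}Z_kZ_l,\qquad j\in S.
\end{equation}
Here $S=-S$ is a finite set of integers, called frequencies. The variables and the coefficients are complex, and $Z_{-j}=\bar Z_j$, $\mu_{-j}=\bar\mu_j$, $b_{-j}=\bar b_j$. The system commutes with the rotations $Z_j\mapsto e^{ij\alpha}Z_j$. Its linear part is diagonal. We first treat a system with an arbitrary linear part, and then show how \eqref{triad} produces one.

For $U=(U_1,\dots,U_m,V_1,\dots,V_m,U_*)\in\C^{2m+1}$, put
\[
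\mathcal Q(U)=(2\bar U_1\bar V_1,\dots,2\bar U_m\bar V_m,\ \bar U_1^2,\dots,\bar U_m^2,\ 0).
\]

\begin{lem}\label{lem:quad}
There are $m$, a complex matrix $A$ and a constant $C$ such that
\begin{equation}\label{quad}
\dot U=AU+\mathcal Q(U),\qquad \dot\phi=0
\end{equation}
robustly $\eta$-reproduces the target with $\nu=0$, with output $|U_*|^8-C$, and with $\Pi=(\Pi_0(U),\phi)$. Moreover, $U_1\ne0$ and $|\arg U_1|<\pi/3$ on the invariant manifold.
\end{lem}

\begin{proof}
Take $C>\max|\varphi|$. Embed $M$ in some $\C^d$ with first coordinate $q_1=(\varphi+C)^{1/8}$. Extend $F$ to a tubular neighborhood with strong contraction along the fibers, and let $\Pi_0$ be the tubular projection. A thin neighborhood is disjoint from its images under multiplication by $e^{\pm2\pi i/3}$, so the field extends equivariantly under this group of order three. Approximate it in $C^1$ by a polynomial in $(q,\bar q)$ and average over the group. By (N1), we obtain an equivariant polynomial field $G$ which, together with $\dot\phi=0$, robustly $\eta$-reproduces the target with output $|q_1|^8-C$.

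Define the class of a monomial as its degree in $q$ minus its degree in $\bar q$, modulo $3$. The components of $G$ are combinations of monomials of class $1$. Such a monomial, if its degree is at least two, is a product of two monomials of class $2$: split off a factor $\bar q_i$ if there is one, and a factor $q_iq_j$ otherwise. It therefore has the form
\[
\bar f\,\bar f'=\tfrac14\Bigl(\overline{(f+f')}^{\,2}-\overline{(f-f')}^{\,2}\Bigr),
\]
where $f$ and $f'$ are monomials of class $1$ and of lower degree. By induction there is a list of polynomials $f_1,\dots,f_m$ that contains every component $G_j=f_{i(j)}$ and satisfies
\[
f_j=q_j\quad(j\le d),\qquad f_j=\sum_{k<j}(B_{jk}f_k+C_{jk}\bar f_k^2)\quad(j>d).
\]
Put $V_j=\delta\tilde V_j$, and choose $A$ so that \eqref{quad} reads
\begin{align*}
\dot U_j&=U_{i(j)}+O(\delta) &&(j\le d),\\
\delta\dot U_j&=-U_j+\sum_{k<j}(B_{jk}U_k+C_{jk}\tilde V_k)+O(\delta^2) &&(j>d),\\
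\delta\dot{\tilde V}_j&=-\tilde V_j+\bar U_j^2,\qquad \delta\dot U_*=-U_*+U_1 .
\end{align*}
The error terms come from $2\bar U_j\bar V_j$. The slow variables are $q=(U_1,\dots,U_d)$. At $\delta=0$ the fast system is triangular with diagonal $-1$, and its steady state is $U_j=f_j(q)$, $\tilde V_j=\overline{f_j(q)}^{\,2}$, $U_*=q_1$. The reduced field is $G$, and (N2) proves the lemma.
\end{proof}

The matrix $A$ will be produced by modes of nearly constant amplitude, which we call pumps. The next lemma shows that they can sustain themselves.

\begin{lem}\label{lem:pump}
Let $\mathcal P$ be a finite set of positive multiples of $3$ that contains $3$ and $6$. Suppose that every element other than $3$ is a sum of two smaller elements. Then there is a nonempty open set of $p\in(\C\setminus\{0\})^{\mathcal P}$ with the following property. For suitable coefficients, $p$ is a steady state of \eqref{triad} on $S=\pm\mathcal P$ with a simple eigenvalue zero, and all other eigenvalues lie in $\re s<0$.
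\end{lem}

\begin{proof}
For given $(p,b)$, the choice $\mu_j=-b_j(p^2)_j/p_j$ makes $p$ a steady state. The rotation symmetry forces an eigenvalue zero. Hence the required spectral property is open in $(p,b)$, and one example suffices.

For $\mathcal P=\{3,6\}$, take $p=(1,1)$ and
\[
\dot Z_3=Z_3-Z_6\bar Z_3,\qquad \dot Z_6=3(Z_3^2-Z_6).
\]
The linearizations in the real and the imaginary parts are
$\bigl(\begin{smallmatrix}0&-1\\6&-3\end{smallmatrix}\bigr)$ and
$\bigl(\begin{smallmatrix}2&-1\\6&-3\end{smallmatrix}\bigr)$.
The first is stable, and the second has the eigenvalues $0$ and $-1$.

Add the other frequencies in increasing order. For the next frequency $j$, the expression $(p^2)_j$ is a nonzero polynomial in the previous amplitudes, so we may assume that it does not vanish. Put $p_j=\sigma$ and $b_j=\sigma/(p^2)_j$, which gives $\mu_j=-1$. As $\sigma\to0$, the linearization tends to a block triangular matrix whose diagonal blocks are the previous linearization and $-I$. A small $\sigma\ne0$ completes the induction.
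\end{proof}

\begin{lem}\label{lem:triad}
Some triad system with $0\in S$ robustly $\eta$-reproduces the target with $\nu=0$ and with an output affine in $Z_0$. The extension of $\Pi$ carries the rotation by $\alpha$ to $(\xi,\phi)\mapsto(\xi,\phi+\alpha)$.
\end{lem}

\begin{proof}
{\bf (i) Frequencies.} Take $m$ and $A$ from Lemma \ref{lem:quad}. Put $J=2m+1$, and let $\Lambda>6J^2$ be a power of ten. The $J$ \textit{main} frequencies are
\[
10^i\Lambda,\quad -2\cdot10^i\Lambda\quad(1\le i\le m),\qquad j_*=10^{m+J^2+1}\Lambda.
\]
They carry $U_i$, $V_i$ and $U_*$, respectively. The $J^2$ \textit{relay} frequencies are $10^{m+l}\Lambda$ for $1\le l\le J^2$. All of these are congruent to $1$ modulo $3$. A comparison of sizes shows the following.
\begin{itemize}
\item[(a)] Up to order, the only triples of main frequencies with sum zero are $(j,j,-2j)$ with $j=10^i\Lambda$, $1\le i\le m$.
\item[(b)] The numbers $|j-k|$, with $j$ main and $k$ relay, are pairwise distinct and smaller than $j_*$. None of them is a difference of two main frequencies.
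\end{itemize}
Let $\mathcal P$ consist of the multiples of $3$ in $(0,j_*)$ that are not differences of main frequencies. Fewer than $J^2$ numbers are excluded, and they all exceed $\Lambda$. An element $j$ with $3<j<\Lambda$ equals $3+(j-3)$. An element $j>\Lambda$ has at least $J^2$ disjoint decompositions into two positive multiples of $3$, and one of them avoids the excluded numbers. Thus Lemma \ref{lem:pump} applies to $\mathcal P$.

For each relay frequency $k$, put $c^k=(2p_{j-k})_{j\ \rm main}\in\C^J$. By (b), the entries of these vectors can be varied independently. Hermitian matrices of rank one span all complex matrices over $\C$. Hence the $J^2$ matrices $c^k(c^k)^*$ form a basis, unless $p$ lies in a proper real algebraic set. Fix $p$ outside this set and inside the open set of Lemma \ref{lem:pump}, and write
\[
A=\sum_k\kappa_k\,c^k(c^k)^*,\qquad\kappa_k\in\C.
\]

{\bf (ii) The linear coupling.} Let $S$ consist of the main, relay and pump frequencies and their negatives. The pumps have the coefficients of Lemma \ref{lem:pump}. Take $(\mu_j,b_j)=(0,1)$ for main frequencies, and $(\mu_k,b_k)=(-1,\delta\kappa_k)$ for relay frequencies.

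Write $Z_j=e^{ij\phi}\tilde Z_j$ with $\tilde Z_3/p_3>0$. Then $\dot\phi=\frac13\im(\dot Z_3/Z_3)$ is a function of $\tilde Z$, and the equation for $\tilde Z_j$ is \eqref{triad} with the additional term $-ij\dot\phi\tilde Z_j$. Let the pump, main and relay parts of $\tilde Z$ be
\[
p+\delta^2\tilde p,\qquad \delta U,\qquad \delta^2E.
\]
For $j\equiv1$ modulo $3$, each term of $(Z^2)_j$ is of one of two types. The first is a pump times a main or relay amplitude. The second is a product of two conjugated main or relay amplitudes. No pump connects two main frequencies, by the definition of $\mathcal P$. For the same reason, the equation of a pump contains no product of two main amplitudes. Using (a), we obtain
\begin{align*}
\dot U&=\delta\Bigl(\sum_kE_kc^k+\mathcal Q(U)\Bigr)+O(\delta^2), & \dot\phi&=O(\delta^2),\\
\dot E_k&=-E_k+\kappa_k(c^k)^*U+O(\delta), & \dot{\tilde p}&=A_{\mathcal P}\,\tilde p+O(\delta).
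\end{align*}
Here $A_{\mathcal P}$ is the linearization of the pump system modulo its kernel, so its eigenvalues lie in $\re s<0$. The right-hand sides are smooth in $\delta$, and the reduced system is exactly \eqref{quad}. Fix a small $\delta$ by (N2).

The map $(\tilde Z,\phi)\mapsto Z$ is a three-fold covering, whose deck transformations multiply $U$ by the cube roots of unity. It is injective on $|\arg U_1|<\pi/3$. Hence the triad system robustly $\eta$-reproduces the target with output $|Z_{j_*}/\delta|^8-C$, and $\Pi=(\Pi_0(U),\phi)$ has the stated symmetry.

{\bf (iii) The output.} Add the frequencies $0$, $\pm2j_*$ and $\pm4j_*$. Give all of them $\mu=-\tau$, and take
\[
b_{2j_*}=\tau\sigma,\qquad b_{4j_*}=\tau B\sigma^{-2},\qquad b_0=\tau\sigma^3,
\]
where $B,\tau,\sigma>0$. Put $Z_{2j_*}=\sigma D_2$ and $Z_0=\sigma^3D_0$. All old frequencies have modulus at most $j_*$. Therefore the old equations change only by $O(\sigma)$, and the new ones are, up to $O(\sigma)$,
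\begin{gather*}
\dot D_2=\tau(Z_{j_*}^2-D_2),\qquad \dot Z_{4j_*}=\tau(BD_2^2-Z_{4j_*}),\\
\dot D_0=\tau\Bigl(2|Z_{4j_*}|^2+\sum_{j\ \rm old}|Z_j|^2-D_0\Bigr).
\end{gather*}
At the steady state of these three equations,
\[
\frac{D_0}{2B^2\delta^8}=|Z_{j_*}/\delta|^8+O(B^{-2}).
\]
We take the left-hand side minus $C$ as the output. Choose first $B$ large, then $\tau$ large by (N2) applied at $\sigma=0$, and finally $\sigma$ small by (N1).
\end{proof}

Call a nonzero real polynomial \textit{stable} if all its roots lie in $\re s<0$.

\begin{lem}\label{lem:hur}
Let $j_1,\dots,j_e$ be distinct positive numbers. The vectors $(Q(0),Q(ij_1),\dots,Q(ij_e))$, with $Q$ stable, are dense in the multiplicative group $\mathbb G=(\R\setminus\{0\})\times(\C\setminus\{0\})^e$.
\end{lem}

\begin{proof}
Their closure $\mathbb S$ in $\mathbb G$ is a semigroup. For a real polynomial $f$ and $\epsilon>0$, the even polynomial $f(-s^2)^2+\epsilon$ is positive on the imaginary axis, and so equals $Q(s)Q(-s)$ with $Q$ stable. By interpolation, all positive moduli therefore occur in $\mathbb S$.

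Given $a\in\mathbb S$, choose $a'\in\mathbb S$ with the reciprocal moduli. The product $aa'$ lies in a compact group, so its inverse is a limit of its positive powers. Thus $a^{-1}\in\mathbb S$, and $\mathbb S$ is a group. The polynomials $(s+1)^{2e+1}+f(s)$, with $f$ small and of degree at most $2e$, are stable, and their values fill an open set. Hence $\mathbb S$ is an open subgroup. It contains $-1$, so it equals $\mathbb G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
Take the triad system of Lemma \ref{lem:triad}. For a stable polynomial $Q$, put
\[
s_j=ij+\epsilon\mu_j,\qquad T_\epsilon(s)=\prod_{j\in S}(s-s_j),\qquad P_\epsilon=QT_\epsilon.
\]
These polynomials are real. By (N1), we may change the coefficients $b_j$ slightly. By Lemma \ref{lem:hur}, we can therefore fix $Q$ so that $b_j=1/P_0'(ij)$ for all $j\in S$.

For a solution of $P_\epsilon(d/dt)x=x^2$, define
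\[
x_j=\frac1{P_\epsilon'(s_j)}\,\frac{P_\epsilon(s)}{s-s_j}\bigg|_{s=d/dt}x,\qquad v=T_\epsilon(d/dt)x.
\]
By the partial fraction expansion of $1/P_\epsilon$, the $x_j$ and the derivatives $v^{(k)}$ with $0\le k<\deg Q$ are linear coordinates on the phase space. Moreover, $x-\sum x_j$ is a linear combination of these $v^{(k)}$. The equation becomes
\[
\dot x_j=s_jx_j+x^2/P_\epsilon'(s_j),\qquad Q(d/dt)v=x^2.
\]
Apply (N3) with the parameter $\epsilon$. The linear part is block diagonal for every $\epsilon$, so on the center manifold the $v^{(k)}$ are of second order in the $x_j$. With $x_j=\epsilon Z_j$, we get
\[
\dot Z_j=ijZ_j+\epsilon\Bigl(\mu_jZ_j+b_j\Bigl(\sum_kZ_k\Bigr)^2\Bigr)+O(\epsilon^2)
\]
in $C^1$ on bounded sets. Pass to the variables
\[
Z_j-\epsilon b_j\sum_{k+l\ne j}\frac{Z_kZ_l}{i(k+l-j)},
\]
which we again denote by $Z_j$. This removes the nonresonant terms and leaves
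\begin{equation}\label{avg}
\dot Z_j=ijZ_j+\epsilon\bigl(\mu_jZ_j+b_j(Z^2)_j+O(\epsilon)\bigr).
\end{equation}

Let $1/\epsilon$ be a large multiple of $2\pi$. In the rotating variables $e^{-ijt}Z_j$ and the time $\epsilon t$, equation \eqref{avg} differs from \eqref{triad} by a term that is $O(\epsilon)$ in $C^1$, uniformly in time. Hence the time $1/\epsilon$ map of \eqref{avg} tends in $C^1$ to the time one map of \eqref{triad}. By (N1), it has a normally attracting invariant manifold $\mathcal M_\epsilon$ that tends in $C^1$ to the manifold of Lemma \ref{lem:triad}. The flow of \eqref{avg} commutes with this map. By maximality it preserves $\mathcal M_\epsilon$ for short times, and hence for all times.

The derivative of $\Pi$ sends the rotation field $(ijZ_j)_j$ exactly to $\partial_\phi$. It sends the rest of \eqref{avg}, evaluated on $\mathcal M_\epsilon$, to $\epsilon$ times a field that converges in $C^1$ to the one in Lemma \ref{lem:triad}. Thus Definition \ref{def} holds for small $\epsilon$, with $c$ replaced by $\epsilon c$ and with $\nu=1/(\epsilon c)$. In the output we replace $Z_0$ by $x_0/\epsilon$, which changes it by $O(\epsilon)$. Finally, rescaling $x$ makes $P_\epsilon$ monic.
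\end{proof}

\section{Edge of bifurcation}\label{sec:5}

In this section we consider a general reservoir
\[
\dot z=\mathcal F(z,u)=\A_0z+\mathcal N(z,u).
\]
Here $\A_0$ generates an analytic semigroup on a real Banach space $\X_0$, the space $\X$ is its fractional power space of order $1/2$, and $\mathcal N:\X\times\R\to\X_0$ is smooth. Ordinary differential equations are the case $\A_0=0$. Let $z_*(u)$ be a branch of steady states, and let $(\A,\B)$ be the linearization at $z_*=z_*(u_0)$. Assume that the spectrum of $\A$ lies in $\re s<0$.

The readouts form a vector space $\mathcal R$ of smooth real functions on $\X$ that contains the constants. For $Y\in\mathcal R$, define the transfer function and the static curvature by
\[
L_Y(s)=DY(z_*)(s-\A)^{-1}\B,\qquad q(Y)=\frac{d^2}{du^2}Y(z_*(u))\Big|_{u=u_0}.
\]
Note that $L_Y(s)\to0$ as $s\to\infty$ in the right half-plane. We introduce two conditions.
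\begin{itemize}
\item[(A$_n$)] The functionals $L_Y(0),L_Y'(0),\dots,L_Y^{(n-1)}(0),q(Y)$ on $\mathcal R$ are linearly independent.
\item[(B$_n$)] For some $Y\in\mathcal R$, the only zero of $1-L_Y$ in $\re s\ge0$ is $s=0$, and its order is $n$.
\end{itemize}

\begin{thm}[\textbf{edge of bifurcation}]\label{thm:edge}
Fix a target and $\eta>0$, and let $n$ be as in Theorem \ref{thm:scalar}. Assume {\rm(A$_n$)} and {\rm(B$_n$)}. Then there is $Y_c\in\mathcal R$ for which $z_*$ is a steady state of the closed loop with a nilpotent Jordan block of size $n$. There are also readouts $Y_\epsilon\to Y_c$, in a finite-dimensional subspace of $\mathcal R$, such that for small $\epsilon>0$ the system $\dot z=\mathcal F(z,Y_\epsilon(z))$ $\eta$-reproduces the target with an output in $\mathcal R$. The invariant manifolds shrink to $z_*$ as $\epsilon\to0$.
\end{thm}

\begin{proof}
{\bf (i) The critical readout.} Let $Y_c$ satisfy (B$_n$). Then $(1-L_{Y_c})(s+1)^n/s^n$ is bounded away from zero in $\re s\ge0$. Hence (B$_n$) survives the addition of a small multiple of any $Y$ with $L_Y=O(s^n)$. By (A$_n$), we can arrange in this way that $q(Y_c)\ne0$. Adding a constant, we also arrange that $Y_c(z_*)=u_0$.

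Put $\ell=DY_c(z_*)$ and $v_j=\A^{-j}\B$. The linearization of the closed loop is the rank one perturbation $\A_c=\A+\B\ell$. Its spectrum in $\re s\ge0$ consists of the zeros of $1-L_{Y_c}$, with algebraic multiplicities equal to their orders. Since $L_{Y_c}(s)=-\sum_{j\ge0}s^j\ell v_{j+1}$, we have $\ell v_1=-1$ and $\ell v_j=0$ for $2\le j\le n$. Thus
\[
\A_cv_1=0,\qquad \A_cv_j=v_{j-1}\quad(2\le j\le n),
\]
and $v_1,\dots,v_n$ span the center subspace.

{\bf (ii) The unfolding.} By (A$_n$), choose $Y^0,\dots,Y^{n-1}\in\mathcal R$ with $Y^j(z_*)=0$ and $L_{Y^j}=s^j+O(s^n)$. Let $P$ be the polynomial of Theorem \ref{thm:scalar}, and put $P^\epsilon(s)=\epsilon^nP(s/\epsilon)$. We require that
\[
1-L_{Y_c}-\sum_jw_jL_{Y^j}
\]
be divisible by $P^\epsilon$ near $s=0$. The remainder of this division is affine in $w$ and continuous in $\epsilon$, and it equals $-\sum w_js^j$ at $\epsilon=0$. Hence there is a real solution $w(\epsilon)\to0$. Put $Y_\epsilon=Y_c+\sum w_j(\epsilon)Y^j$.

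{\bf (iii) The center manifold.} Apply (N3) with the parameter $w$ and with $r\ge n+5$. Let $x=\ell(z-z_*)$. Since $\ell\A_c^jv_k=-\delta_{k,j+1}$, the functions $x,\dot x,\dots,x^{(n-1)}$ are local coordinates on the center manifolds. For $w=w(\epsilon)$, the reduced equation is therefore
\[
P^\epsilon(d/dt)x=G_w(x,\dot x,\dots,x^{(n-1)}),
\]
where $G_w$ vanishes to second order at the origin. Write $G_0(x,0,\dots,0)=\kappa x^2+O(x^3)$.

We claim that $\kappa\ne0$. The function $\Psi(z)=\ell\A^{-1}\mathcal F(z,Y_c(z))$ is smooth on $\X$. It vanishes at $z_*$ together with its derivative, because $\ell\A^{-1}\A_c=0$. Its second derivative along a curve through $z_*$ thus depends only on the tangent vector. The curve $z_*(u)$ has tangent $-v_1$, and along it
\[
Y_c(z_*(u))-u=\tfrac12q(Y_c)(u-u_0)^2+\cdots,\qquad
\Psi=-\tfrac12q(Y_c)(u-u_0)^2+\cdots.
\]
The curve $(x,0,\dots,0)$ in the center manifold has the same tangent. If $\kappa=0$, then the vector field, and hence $\Psi$, is $O(x^3)$ along this curve. This contradicts $q(Y_c)\ne0$.

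{\bf (iv) Rescaling.} Put $x(t)=\kappa^{-1}\epsilon^n\tilde x(\epsilon t)$. The left-hand side and the term $x^2$ have order $\epsilon^{2n}$. All other terms of $G_w$ have order $\epsilon^{2n+1}$ or smaller. We obtain
\[
P(d/dt)\tilde x=\tilde x^2+o(1)
\]
in $C^1$ on bounded sets. Theorem \ref{thm:scalar}, (N1) and (N3) give the invariant manifold, which lies within $O(\epsilon^n)$ of $z_*$.

It remains to find the output. The differentials of $Y^0,\dots,Y^{n-1}$ form a basis of the cotangent space of the center manifold at $z_*$ for $w=0$, and hence for small $w$. So each $x^{(j)}$ with $j<n$ is a linear combination of these readouts with bounded coefficients, up to a quadratic error. On the invariant manifold this error is $O(\epsilon^{2n})$. Consequently $\tilde x^{(j)}=\kappa\epsilon^{-n-j}x^{(j)}$ agrees with a readout up to $O(\epsilon)$. The same holds for the affine output of Theorem \ref{thm:scalar}.
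\end{proof}

In finite dimension, (B$_n$) is the classical pole placement.

\begin{lem}\label{lem:pole}
Suppose that $E=\operatorname{span}\{\A^j\B:j\ge0\}$ has finite dimension $d\ge n$, and that every linear functional on $E$ is the restriction of some $DY(z_*)$. Then {\rm(B$_n$)} holds, and $L_Y(0),\dots,L_Y^{(n-1)}(0)$ are linearly independent.
\end{lem}

\begin{proof}
Let $\chi$ be the characteristic polynomial of $\A|_E$, which is stable. Since $\B$ is cyclic in $E$, the product $\chi L_Y$ ranges over all real polynomials of degree less than $d$. This gives the independence, and it allows the choice $1-L_Y=s^n(s+1)^{d-n}/\chi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
For affine readouts, \eqref{rank} is exactly (A$_n$), and it implies $d\ge n$. Apply Lemma \ref{lem:pole} and Theorem \ref{thm:edge}.
\end{proof}

\section{Autonomous run of the Kuramoto reservoir}\label{sec:6}

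We return to the model of Section \ref{sec:2}, with an admissible $u_0$. The readouts \eqref{loop} are the functions
\[
Y_f(z)=\re\int f(z)\,dg,
\]
where $f$ is a complex polynomial and the kernel is $W(\theta)=\re f(e^{i\theta})$. Replacing $f$ by $if$, we may omit the real part in any linear identity that holds for all $f$. To verify (A$_n$) and (B$_n$), we need three lemmas.

\begin{lem}\label{lem:uniq}
In case {\rm(I)}, let $\zeta$ be continuous on $\Gamma$. In case {\rm(II)}, let $\zeta$ be holomorphic and polynomially bounded in $\im\omega>1/2$. If $\int f(\beta)\zeta\,dg=0$ for all polynomials $f$, then $\zeta=0$ on $\Gamma$.
\end{lem}

\begin{proof}
In case (I), $\beta$ embeds $\Gamma$ in a proper arc of the circle. On such an arc the polynomials are dense in the continuous functions, and the assertion follows.

In case (II), let $\im\omega_1<0$. By \eqref{param}, $1/(\omega-\omega_1)$ is a rational function of $\beta$ without poles in the closed half-disc. By Runge's theorem it is a uniform limit of polynomials there. Hence
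\[
I(\omega_1)=\int_\Gamma\frac{\zeta(\omega)g(\omega)}{\omega-\omega_1}\,d\omega
\]
vanishes for $\im\omega_1<0$, and so everywhere below $\Gamma$. The jump formula gives $I=2\pi i\,\zeta g$ above $\Gamma$. As $R\to\infty$, $I(iR)$ stays bounded, while $|g(iR)|$ is a constant multiple of $e^{R^2/2\sigma_g^2}$. Thus $\zeta(iR)$ decays faster than any exponential. A bounded holomorphic function in a half-plane with such decay along a normal ray vanishes identically. Apply this to $\zeta/\omega^k$ with $k$ large.
\end{proof}

Fix $\gamma>0$ smaller than $1/4$, $|H|$ and $\inf_\Gamma\re\lambda$, and such that the spectrum of $\A$ lies in $\re s<-\gamma$. Let $\mathcal H$ be the real Banach space, with the supremum norm, of functions that are continuous on $\re s\ge-\gamma$, holomorphic inside, real on the real axis and zero at infinity.

\begin{lem}\label{lem:dense}
If $\Gamma$ is infinite, the transfer functions $L_Y$ are dense in $\mathcal H$.
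\end{lem}

\begin{proof}
Suppose that a functional $L\mapsto\re\int L\,d\mu$, with $\mu$ a finite complex measure on the half-plane, annihilates every $L_Y$. Consider the input history
\[
\tilde u(t)=\re\int e^{st}d\mu(s)=O(e^{\gamma|t|}),\qquad t\le0.
\]
The corresponding solution of \eqref{lin} is $\zeta(t)=\int_{-\infty}^te^{\A(t-t')}\B\tilde u(t')\,dt'$. Both $\zeta$ and $h$ are $O(e^{\gamma|t|})$. By Fubini's theorem, $DY(z_*)\zeta(0)=\re\int L_Y\,d\mu=0$ for every readout.

Let $h_1(\lambda)$ and $h_2(\lambda)$ be the Laplace transforms of $h(-t)$ and $\bar h(-t)$. They are holomorphic in $\re\lambda>\gamma$, and \eqref{lin} gives
\begin{equation}\label{resp}
2\zeta(0)=h_1(\lambda)-\beta^2h_2(\lambda).
\end{equation}
Lemma \ref{lem:uniq} shows that this expression vanishes on $\Gamma$.

By \eqref{param}, the right-hand side of \eqref{resp} is a holomorphic function of $\beta$ on the set where $\re\lambda(\beta)>\gamma$. This set is a double cover of a half-plane, branched at $\lambda=|H|$, so it is connected. The set $\beta(\Gamma)$ has an accumulation point in it. Hence the function vanishes identically. The involution $\beta\mapsto H/(\bar H\beta)$ preserves $\lambda$ but not $\beta^2$. It follows that $h_2=0$, and so $h=0$. Then \eqref{lin} gives $\zeta(t)=0$ for all $t\le0$, and therefore $\tilde u=0$.

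Integrating $\tilde u(-t)$ against $t^{k-1}e^{-t}$, we see that the functional annihilates $(s+1)^{-k}$ for all $k\ge1$. The map $s\mapsto1/(s+1)$ sends the half-plane onto a disc, so these functions span a dense subspace of $\mathcal H$. The functional is zero, and the Hahn--Banach theorem proves the lemma.
\end{proof}

\begin{lem}\label{lem:curv}
If $\Gamma$ has at least two points, then $q(Y)$ is not a linear combination of the functionals $L_Y(0),\dots,L_Y^{(n-1)}(0)$.
\end{lem}

\begin{proof}
Denote derivatives along the branch of steady states by the subscript $u$. Then
\[
\beta_u=\frac{H_u-\beta^2\bar H_u}{2\lambda},\qquad H_u=1+K\int\beta_u\,dg,
\]
and these two equations show that $H_u\ne0$. We have
\[
q(Y_f)=\re\int\bigl(f''(\beta)\beta_u^2+f'(\beta)\beta_{uu}\bigr)dg,\qquad
L_{Y_f}^{(j)}(0)=-j!\,\re\int f'(\beta)\,\A^{-j-1}\B\,dg.
\]
By \eqref{lin} and the relation $\lambda=\bar H\beta-i\omega$, both $\A^{-j}\B$ and $\beta_{uu}$ are polynomials in $\beta$ and $1/\lambda$. A linear relation would therefore give
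\begin{equation}\label{rel}
\int\Bigl(a_1\frac{dV}{d\omega}+a_0V\Bigr)dg=0,\qquad
a_1=\frac{\beta_u^2}{d\beta/d\omega}=\frac{(H_u-\beta^2\bar H_u)^2}{4i\lambda\beta},
\end{equation}
for every polynomial $V$ in $\beta$, where $a_0$ is a fixed polynomial in $\beta$ and $1/\lambda$.

In case (I), $a_1$ has at most one zero on $\Gamma$, because $\beta^2$ is injective there. So $a_1\ne0$ at one of the two extreme points of $\Gamma$. By Runge's theorem, \eqref{rel} extends to $V=e^{t\omega}$. Divide by $t\int e^{t\omega}dg$, and let $t\to\pm\infty$ so that the weight concentrates at that point. The limit is the value of $a_1$ there, which is a contradiction.

In case (II), integrate by parts and use Lemma \ref{lem:uniq} to obtain
\[
a_0-\frac{da_1}{d\omega}+\frac{\omega-\Omega}{\sigma_g^2}\,a_1=0\quad\text{on }\Gamma.
\]
The first two terms are bounded. As $\omega\to\infty$, we have $\lambda\beta\to H/2$, so $a_1\to H_u^2/(2iH)\ne0$. The last term is thus unbounded, which is again a contradiction.
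\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $n$ from Theorem \ref{thm:scalar}. By Theorem \ref{thm:edge} and Lemma \ref{lem:curv}, it suffices to prove (B$_n$) and the independence of $L_Y(0),\dots,L_Y^{(n-1)}(0)$.

Suppose first that $\Gamma$ is infinite. The independence follows from Lemma \ref{lem:dense}. By the same lemma, we can approximate $L_0=1-s^n/(s+1)^n$ in $\mathcal H$ by some $L_Y$. After a small correction, we may also assume that $L_Y-L_0=O(s^n)$. By the maximum principle, $(L_Y-L_0)(s+1)^n/s^n$ is then uniformly small. Once its modulus is less than one, $Y$ satisfies (B$_n$).

Suppose next that $\Gamma$ has finitely many points, at least $2n+1$. The steady phases are distinct, so the values of $W'$ at these phases can be chosen freely. By Lemma \ref{lem:pole}, it remains to show that $d\ge n$. Let $\chi$ be as in the proof of that lemma, and put $\hat\zeta(s)=(s-\A)^{-1}\B$. Then $\chi\hat\zeta$ is a polynomial in $s$ of degree less than $d$. By \eqref{lin},
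\[
2(s+\lambda)\chi(s)\hat\zeta(s)=\chi_1(s)-\beta^2\chi_2(s),
\]
where $\chi_1/\chi$ and $\chi_2/\chi$ are the transfer functions from $\tilde u$ to $h$ and $\bar h$. The polynomials $\chi_1$ and $\chi_2$ are monic of degree $d$ and do not depend on $\omega$. Setting $s=-\lambda$, we see that every point of $\beta(\Gamma)$ is a root of
\[
\beta^d\bigl(\beta^2\chi_2(-\lambda(\beta))-\chi_1(-\lambda(\beta))\bigr).
\]
By \eqref{param}, this is a polynomial in $\beta$ of degree exactly $2d+2$. Hence $2n+1\le2d+2$, and $d\ge n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lyap}]
Apply Theorem \ref{thm:main} to the suspension of a hyperbolic toral automorphism with $k$ expanding directions. Use the coordinate $\phi-c\nu t$. It shows that the time $1/c$ map on $\mathcal M$ is $C^1$-close to the product of the time one map of $F$ and a rotation, with an error that tends to zero with $\eta$, uniformly in $\nu$. These product maps have a common strictly invariant expanding cone field of dimension $k$. The cone field persists for small $\eta$, and it contains the required subbundle.
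\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AOR} A. \'Alvarez-L\'opez, J.-P. Ortega and F. Rossmannek, Echo states, synchronization, and universality for continuous-time recurrent neural networks, arXiv:2612.30242.
\bibitem{AS} J. T. Ariaratnam and S. H. Strogatz, Phase diagram for the Winfree model of coupled nonlinear oscillators, \textit{Phys. Rev. Lett.} 86 (2001), 4278--4281.
\bibitem{BIR} P. G. Barrientos, S. Ib\'a\~nez and J. A. Rodr\'iguez, Heteroclinic cycles arising in generic unfoldings of nilpotent singularities, \textit{J. Dynam. Differential Equations} 23 (2011), 999--1028.
\bibitem{CTS} H. Chiba, K. Taniguchi and T. Sumi, Reservoir computing with the Kuramoto model, arXiv:2407.16172.
\bibitem{dJ} T. G. de Jong, Designing learning in high dimensional oscillator networks with low dimensional read-out, arXiv:2509.00848.
\bibitem{JNN} T. G. de Jong, H. Notsu and K. Nakajima, Harnessing omnipresent oscillator networks as computational resource, arXiv:2502.04818.
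\bibitem{Fen1} N. Fenichel, Persistence and smoothness of invariant manifolds for flows, \textit{Indiana Univ. Math. J.} 21 (1971), 193--226.
\bibitem{Fen2} N. Fenichel, Geometric singular perturbation theory for ordinary differential equations, \textit{J. Differential Equations} 31 (1979), 53--98.
\bibitem{GO} L. Grigoryeva and J.-P. Ortega, Echo state networks are universal, \textit{Neural Networks} 108 (2018), 495--508.
\bibitem{HaI} M. Haragus and G. Iooss, \textit{Local Bifurcations, Center Manifolds, and Normal Forms in Infinite-Dimensional Dynamical Systems}, Springer, 2011.
\bibitem{HHD} A. Hart, J. Hook and J. Dawes, Embedding and approximation theorems for echo state networks, \textit{Neural Networks} 128 (2020), 234--247.
\bibitem{Hen} D. Henry, \textit{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. 840, Springer, 1981.
\bibitem{HPS} M. W. Hirsch, C. C. Pugh and M. Shub, \textit{Invariant Manifolds}, Lecture Notes in Math. 583, Springer, 1977.
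\bibitem{HI} F. C. Hoppensteadt and E. M. Izhikevich, Oscillatory neurocomputers with dynamic connectivity, \textit{Phys. Rev. Lett.} 82 (1999), 2983--2986.
\bibitem{IR} S. Ib\'a\~nez and J. A. Rodr\'iguez, Shil'nikov configurations in any generic unfolding of the nilpotent singularity of codimension three on $\R^3$, \textit{J. Differential Equations} 208 (2005), 147--175.
\bibitem{JH} H. Jaeger and H. Haas, Harnessing nonlinearity: predicting chaotic systems and saving energy in wireless communication, \textit{Science} 304 (2004), 78--80.
\bibitem{KV} V. Kozlov and S. Vakulenko, On chaos in Lotka--Volterra systems: an analytical approach, \textit{Nonlinearity} 26 (2013), 2299--2314.
\bibitem{Kur} Y. Kuramoto, \textit{Chemical Oscillations, Waves, and Turbulence}, Springer, 1984.
\bibitem{MJS} W. Maass, P. Joshi and E. D. Sontag, Computational aspects of feedback in neural circuits, \textit{PLoS Comput. Biol.} 3 (2007), e165.
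\bibitem{MC} A. Metelmann and A. A. Clerk, Nonreciprocal photon transmission and amplification via reservoir engineering, \textit{Phys. Rev. X} 5 (2015), 021025.
\bibitem{NPQT} E. Nijholt, T. Pereira, F. C. Queiroz and D. Turaev, Chaotic behavior in diffusively coupled systems, \textit{Comm. Math. Phys.} 401 (2023), 2715--2756.
\bibitem{OA} E. Ott and T. M. Antonsen, Low dimensional behavior of large systems of globally coupled oscillators, \textit{Chaos} 18 (2008), 037113.
\bibitem{PM} D. Paz\'o and E. Montbri\'o, Low-dimensional dynamics of populations of pulse-coupled oscillators, \textit{Phys. Rev. X} 4 (2014), 011009.
\bibitem{Pol} P. Pol\'a\v cik, High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations, \textit{J. Differential Equations} 119 (1995), 24--53.
\bibitem{SA} D. Sussillo and L. F. Abbott, Generating coherent patterns of activity from chaotic neural networks, \textit{Neuron} 63 (2009), 544--557.
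\bibitem{Win} A. T. Winfree, Biological rhythms and the behavior of populations of coupled oscillators, \textit{J. Theoret. Biol.} 16 (1967), 15--42.
\end{thebibliography}

\end{document}
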